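# Shift-Invariant Approximation for Hierarchical Clustering of Embedding Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarities between deep embedding vectors concentrate around a large mean. Every tree then approximates the standard hierarchical clustering objectives well, and multiplicative guarantees say little. Naumov, Yaroslavtsev and Avdiukhin therefore score a tree by its *gap* to a triple-wise upper bound, relative to the gap of a random tree.

We give a worst-case guarantee for this gap. For every similarity or distance matrix of rank at most $r$, our randomized polynomial-time algorithm PS&C returns a tree with expected gap at most
$$O(\sqrt{\log r})\cdot(\text{optimal gap})+O(H).$$
Here $H$ is the total violation of the ultrametric inequality by the input. Adding a constant to all similarities changes neither the gaps nor $H$. For cosine similarity and squared Euclidean distance in dimension $d$ we have $r\le d+2$, so the factor does not depend on the number of points $n$.

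For nonnegative similarities, the result implies an $O(\sqrt{\log r})$-approximation for Dasgupta's objective. The known $O(\sqrt{\log n})$ bound is the case $r=n$. Removing the term $H$ for all $r$ would give an $O(\sqrt{\log n})$-approximation for unweighted Multicut.

## 1 Introduction

A common way to organize a large collection of images or texts is to embed it in $\mathbb R^d$ and build a hierarchical clustering (HC) of the vectors. Following Dasgupta (2016), the tree can be chosen to optimize an objective. Dasgupta's cost has an $O(\sqrt{\log n})$-approximation (Charikar and Chatziafratis, 2017; Cohen-Addad et al., 2019). The objective of Moseley and Wang (2017) (MW) has a $0.585$-approximation (Alon et al., 2020). The objective of Cohen-Addad et al. (2019) (CKMM) has a $0.74$-approximation (Naumov et al., 2021).

Naumov et al. found that on deep embeddings even a random tree reaches 85–97% of the MW and CKMM optima. This exposes a weakness of all three guarantees. Adding a constant to every similarity shifts the value of every binary tree equally. The problem stays the same, but for a large enough constant every tree is a near-perfect approximation. Naumov et al. introduced normalized objectives that are unaffected by such shifts and studied them experimentally. In this paper we look for a worst-case guarantee with the same invariance.

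Several earlier results are close to this question.

- Wang and Wang (2018) find a tree that meets the triple-wise bound whenever one exists. Their approximation guarantees for other inputs are relative to the whole cost.
- Vainstein et al. (2021) give approximation schemes for dense inputs. Their error does not shrink with the optimal gap.
- Fitting an ultrametric in $\ell_1$ (Cohen-Addad et al., 2021) is shift-invariant, and bounds the gap by $O(n)$ times the fitting error. On a path graph that bound has order $n^2$, while the optimal gap is $O(n\log n)$.
- Chatterjee and Sloman (2021), Yim and Gilbert (2024) and Yim (2026) bound fitting errors in terms of average hyperbolicity, which is essentially our $H$ after normalization.

### 1.1 Preliminaries

**Distances and similarities.** The input is a set $V$ of $n\ge3$ points with symmetric real similarities $w_{ab}$, $a\neq b$. For distances $d_{ab}$ we set $w_{ab}=-d_{ab}$. The input has *rank at most* $r$ if some choice of diagonal gives $(w_{ab})$ rank at most $r$. We always take $r\ge2$. Cosine similarity in $\mathbb R^d$ has rank at most $d+1$, squared Euclidean distance has rank at most $d+2$, and every input has rank at most $n$.

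**Hierarchical clustering.** All trees are rooted and binary, with leaf set $V$. We write $\mathrm{LCA}(a,b)$ for the smallest cluster containing $a$ and $b$, and $ab|c$ if $c\notin\mathrm{LCA}(a,b)$. Each triple has exactly one such resolution, and $\sum_{ab|c}$ has one term per triple. The three similarities in a triple are denoted $\mathrm{hi}\ge\mathrm{mid}\ge\mathrm{lo}$.

**Objectives for HC.** Dasgupta's cost $Q_D$ is minimized, while $Q_M$ (MW) and $Q_C$ (CKMM) are maximized:
$$Q_D=\sum_{a<b}w_{ab}|\mathrm{LCA}(a,b)|,\qquad Q_M=\sum_{a<b}w_{ab}\big(n-|\mathrm{LCA}(a,b)|\big),\qquad Q_C=\sum_{a<b}d_{ab}|\mathrm{LCA}(a,b)|.$$
Counting over triples (Charikar et al., 2019; Wang and Wang, 2018) gives
$$Q_M=\sum_{ab|c}w_{ab},\qquad Q_D=\sum_{ab|c}(w_{ac}+w_{bc})+2\sum_{a<b}w_{ab}.$$

**Normalized objectives.** The upper bound $Q^{ub}$ of Naumov et al. resolves each triple in the best possible way. For both MW and CKMM,
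$$\mathrm{gap}(\mathcal T):=Q^{ub}-Q(\mathcal T)=\sum_{ab|c}(\mathrm{hi}-w_{ab}).$$
Let $\mathcal T^*$ be an optimal tree and let $\mathrm{gap}^*=\mathrm{gap}(\mathcal T^*)$. A random tree has expected gap
$$\Delta=\sum_{\text{triples}}\Big(\mathrm{hi}-\frac{\mathrm{hi}+\mathrm{mid}+\mathrm{lo}}3\Big)\ge\mathrm{gap}^*.$$
When $\Delta>0$, the normalized approximation factor of Naumov et al. is $\alpha^*(\mathcal T)=1-\mathrm{gap}(\mathcal T)/\Delta$.

**Definition 1.1.** The *hyperbolicity* of the input is $H=\sum_{\text{triples}}(\mathrm{mid}-\mathrm{lo})$. The *excess* of a tree is
$$\mathrm{exc}(\mathcal T)=\mathrm{gap}(\mathcal T)+H=\sum_{ab|c}(w_{ac}+w_{bc}-2\,\mathrm{lo}).$$

We have $H=0$ exactly when the input is ultrametric. The quantities $\mathrm{gap}$, $\Delta$, $H$ and $\mathrm{exc}$ are all shift-invariant, and
$$Q_D(\mathcal T)=\mathrm{exc}(\mathcal T)+2\sum_{\text{triples}}\mathrm{lo}+2\sum_{a<b}w_{ab}.\tag{1}$$

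### 1.2 Our Contributions

**A shift-invariant guarantee.** Our algorithm has expected gap $O(\sqrt{\log r})\,\mathrm{gap}^*+O(H)$ (Theorem 3.1). In particular, it approximates the excess, and so loses nothing on the last two terms of (1). Those terms make up almost all of the cost when similarities concentrate around a large mean.

**Dimension in place of the number of points.** For cosine similarity and squared Euclidean distance the factor is $O(\sqrt{\log(d+2)})$. For nonnegative similarities of rank at most $r$ we obtain an $O(\sqrt{\log r})$-approximation of Dasgupta's cost.

**Guarantees for the normalized MW and CKMM objectives.** If the optimal tree has $\alpha^*=1-\varepsilon$, then our tree has expected $\alpha^*$ at least $1-O(\min\{\varepsilon\sqrt{\log r},\sqrt\varepsilon\}+H/\Delta)$.

**Barriers to improvement.** A smaller order of growth in $r$ would improve on the $O(\sqrt{\log n})$ bound for Dasgupta's cost. Dropping $H$ would improve on the $O(\log n)$ bound for Multicut (Proposition 3.3).

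## 2 Peel, Split and Conquer

Recursive bisection with a fixed imbalance cannot give our guarantee. On an ultrametric input the algorithm must be exact, and the only exact tree may remove one point at a time. Each call of PS&C therefore builds a whole sequence of splits.

Fix the current set $S$, with $s=|S|\ge3$.

**Scores.** For a threshold $t\in\mathbb R$, call a pair an *edge* if $w_{ab}>t$. Let $N_t(v)$ consist of $v$ and its neighbors in $S$. Call $t$ *dense* if $\sum_{v\in S}|N_t(v)|\ge0.8s^2$. The *core* at threshold $t$ is
$$L_t=\begin{cases}\{v:|N_t(v)|>s/2\}&\text{if $t$ is dense,}\\ \emptyset&\text{otherwise.}\end{cases}$$
As $t$ grows, the core shrinks from $S$ to $\emptyset$, changing only at values of $w$. So each point has a real *score* $\sigma_v$ with $L_t=\{v:\sigma_v>t\}$. Points with low scores are outliers and should be removed early.

**Residual graph.** An edge $ab$ is *thin* at $t$ if $|N_t(a)\cup N_t(b)|\le0.94s$, and *thick* otherwise. For each pair in $S$ we define two numbers.

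- $g_{ab}$ is the measure of the set of $t$ at which $ab$ is a thin edge not contained in $L_t$.
- $\nu_{ab}$ is the measure of the set of $t$ at which $ab$ is either a thick edge not contained in $L_t$, or a non-edge contained in $L_t$.

These cases cover exactly the thresholds between $w_{ab}$ and $\min(\sigma_a,\sigma_b)$, so
$$g_{ab}+\nu_{ab}=|w_{ab}-\min(\sigma_a,\sigma_b)|.\tag{2}$$
The analysis will show that every tree pays for $\nu=\sum_{a<b}\nu_{ab}$. The algorithm therefore only tries to avoid cutting $g$.

**Chains.** A *chain* is an ordered partition $P=(P_1,\dots,P_k)$ of $S$, whose last part may be empty. It describes the top of a tree: split off $P_1$, then $P_2$, and so on, omitting an empty part. Let $\mathrm{cut}(P)$ be the total $g$-weight between different parts, and let
$$\mathrm{ord}(P)=\sum_{i<k}\ \sum_{j\ge i}\ \sum_{c\in P_i,\ b\in P_j}(\sigma_c-\sigma_b)_+ .$$
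This penalizes removing a point no later than a point with a lower score. Pairs inside the last part are left to the recursion.

> **Algorithm 1: PS&C$(S)$**
>
> 1. If $|S|\le2$, return the unique tree on $S$.
> 2. Compute $\sigma$ and $g$.
> 3. **Peel.** By Lemma A.3, find a chain $P$ with small $\mathrm{ord}(P)+\mathrm{cut}(P)$ whose last part has at most $0.97s$ points.
> 4. **Split.** If a part $K$ has more than $0.99s$ points, let $\tau$ be a median of its scores. Apply Lemma A.5 to $K$, with weights $g$ and $X_{ab}=w_{ab}-\tau$. Replace $K$ by the two sides of the cut, as consecutive parts.
> 5. **Conquer.** Recurse on each nonempty part and join the trees along the chain.

Every part has at most $(1-\gamma)s$ points, for an absolute constant $\gamma>0$. The expected running time is polynomial, with the usual conventions on numerical precision. The algorithm needs neither $r$ nor a factorization of $w$.

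## 3 PS&C: Shift-Invariant Approximation for HC Objectives

**Theorem 3.1** (Proof in Appendix A). *There is an absolute constant $C$ such that, on every input of rank at most $r$, the tree $\mathcal T$ returned by Algorithm 1 satisfies*
$$\mathbb E[\mathrm{gap}(\mathcal T)]\le C\min\Big\{\sqrt{\log r}\cdot\mathrm{gap}^*,\ \sqrt{\Delta\cdot\mathrm{gap}^*}\Big\}+C\,H.$$

**Corollary 3.2.** *On inputs of rank at most $r$, the tree $\mathcal T$ has the following properties.*

1. $\mathbb E[\mathrm{exc}(\mathcal T)]\le O(\sqrt{\log r})\,\mathrm{exc}(\mathcal T^*)$.
2. *If $w\ge0$, then $\mathbb E[Q_D(\mathcal T)]\le O(\sqrt{\log r})\,Q_D(\mathcal T^*)$.*
3. *If $\Delta>0$ and $\alpha^*(\mathcal T^*)=1-\varepsilon$, then $\mathbb E[\alpha^*(\mathcal T)]\ge1-C\min\{\varepsilon\sqrt{\log r},\sqrt\varepsilon\}-CH/\Delta$.*
4. *Suppose $w=u+e$ with $e\ge0$, where $u_{ab}\ge u_{ac}=u_{bc}$ whenever $ab|c$ holds in a tree $\mathcal T_u$. Then*
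$$\mathbb E[\mathrm{gap}(\mathcal T)]\le O(\sqrt{\log r})\sum_{a<b}e_{ab}\,|\mathrm{LCA}_{\mathcal T_u}(a,b)|.$$

**Proof.** Parts 1 and 3 follow from the theorem and the definitions. Part 2 follows from part 1 and (1). In part 4, a triple $ab|c$ of $\mathcal T_u$ has $\mathrm{lo}\ge u_{ac}=u_{bc}$. Hence $\mathrm{exc}(\mathcal T^*)\le\mathrm{exc}(\mathcal T_u)\le\sum_{ab|c}(e_{ac}+e_{bc})$, which is at most the displayed sum. Now apply part 1. ∎

Part 4 says that on a ground-truth hierarchy with nonnegative noise, the error depends only on Dasgupta's cost of the noise, however large the signal is.

The proof of part 2 also shows that a factor $f(r)$ in place of $\sqrt{\log r}$ would give an $O(f(n))$-approximation for Dasgupta's cost on all inputs. Under the Small Set Expansion Hypothesis, achieving a constant factor for that problem is NP-hard (Charikar and Chatziafratis, 2017).

To explain the term $H$, we use correlation clustering on general graphs. The input has weights in $\{-1,0,1\}$, and a partition pays one for each positive pair that it separates and each negative pair that it keeps together. This problem is equivalent to unweighted Multicut, and the best factor we know of is logarithmic (Demaine et al., 2006).

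**Proposition 3.3.** *A polynomial-time $f(n)$-approximation for the gap on all inputs gives a $2f(k+k^3)$-approximation for correlation clustering on general graphs with $k$ vertices.*

**Proof.** If the optimum is $0$, the components of the positive pairs attain it, so assume $OPT\ge1$. Add $k^3$ new points, each with similarity $0$ to every other point.

Given a tree and a new point $p$, put two original points $a,b$ together if $ab|p$. This defines a partition $\mathcal C_p$. The triple $\{a,b,p\}$ contributes $(-w_{ab})_+$ to the gap if $a$ and $b$ are together, and $(w_{ab})_+$ otherwise. Hence the best $\mathcal C_p$ costs at most $\mathrm{gap}/k^3$.

Conversely, split off the optimal clusters one at a time and leave the new points for last. Triples with at least two new points contribute nothing, and triples of original points contribute at most $k^3$ in total. So $\mathrm{gap}^*\le k^3\,OPT+k^3\le2k^3\,OPT$. ∎

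## 4 Conclusion and Future Work

We have shown that the $O(\sqrt{\log n})$ guarantee for Dasgupta's objective holds in a stronger, shift-invariant form, with the rank in place of $n$.

Two goals remain open. First, we do not obtain a purely multiplicative guarantee for the gap. Proposition 3.3 leaves room for a polylogarithmic one. Second, PS&C solves linear and semidefinite programs, and its constants are large. Its bound on $\alpha^*$ is informative only when $\varepsilon$ and $H/\Delta$ are small. It would be valuable to obtain a comparable guarantee in time nearly linear in $n$, working directly from the vectors.

## A Shift-Invariant Approximation for HC Objectives

### A.1 Notation and Proof Outline

A triple resolved as $ab|c$ is *violated* at threshold $t$ if $w_{ab}\le t<\mathrm{hi}$. That is, $ab$ is a non-edge and another pair of the triple is an edge. A triple is a *path* at $t$ if it has exactly two edges, that is, if $\mathrm{lo}\le t<\mathrm{mid}$.

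For a pair $\{a,b\}$, let $m_t(a,b)$ count the triples of $V$ that contain it and are violated in $\mathcal T^*$. Let $M_t(a,b)\ge m_t(a,b)$ count those that are violated in $\mathcal T^*$ or are paths. Then
$$\int\sum_{a<b}m_t(a,b)\,dt=3\,\mathrm{gap}^*,\qquad\int\sum_{a<b}M_t(a,b)\,dt\le3(\mathrm{gap}^*+H).\tag{3}$$
A call on a set $S$ of size $s$ is given two budgets:
$$\beta_0(S)=\int\#\{\text{pairs in }S:m_t\ge0.01s\}\,dt,\qquad\beta(S)=\int\#\{\text{pairs in }S:M_t\ge0.01s\}\,dt.$$

**A call reduces to a problem on pairs.** The triples resolved by a chain cost at most $s(\mathrm{ord}+\mathrm{cut}+\nu)$ (Lemma A.1). The top of $\mathcal T^*$ provides a chain that is within budget (Lemma A.2).

**Peeling loses a constant factor.** The relaxed ordering cost appears to be quadratic in the positions of the points. The Mann–Whitney rank-sum identity makes it linear, so one linear program handles order and cut together (Lemma A.3).

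**Only splitting depends on the rank.** If peeling leaves a giant part, it has already paid for the differences between the scores in that part. By (2), the residual graph there is close to the entrywise absolute value of a low-rank matrix. Such a graph can be cut after reducing it to $O(r)$ points (Lemma A.5).

### A.2 Auxiliary lemmas

**Lemma A.1.** *Suppose the top of a tree on $S$ follows a chain $P$. Then the triples not contained in a single part contribute at most $s(\mathrm{ord}(P)+\mathrm{cut}(P)+\nu)$ to its gap.*

**Proof.** Let $ab|c$ be such a triple. Either $a$ and $b$ share a part, or the three parts are distinct and the part of $c$ comes first. In both cases $c$ shares a part with neither $a$ nor $b$.

Suppose the triple is violated at $t$. Then $ab$ is a non-edge, and without loss of generality $ac$ is an edge. There are three cases.

- If $\{a,c\}\not\subseteq L_t$, then $t$ counts toward $g_{ac}$ or $\nu_{ac}$, and the pair $ac$ is cut.
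- If $a,b,c\in L_t$, then $t$ counts toward $\nu_{ab}$.
- If $a,c\in L_t$ and $b\notin L_t$, let $x$ be whichever of $a,c$ is in the earlier part. That part is not last, and it is no later than the part of $b$. Since $\sigma_b\le t<\sigma_x$, the threshold $t$ counts toward the term $(\sigma_x-\sigma_b)_+$ of $\mathrm{ord}(P)$.

Each pair lies in fewer than $s$ triples. Integrating over $t$ proves the lemma. ∎

The next proof compares neighborhoods, as is common in correlation clustering (Bansal et al., 2004).

**Lemma A.2.** *There is a chain $P^*$ on $S$ whose last part $A$ satisfies $0.475s\le|A|<0.95s$, and for which*
$$\mathrm{cut}(P^*)\le\beta_0(S),\qquad\mathrm{ord}(P^*)+\nu\le402\,\beta(S).$$

**Proof.** Restrict $\mathcal T^*$ to $S$. This preserves the resolution of every triple in $S$, and below we take LCAs in the restricted tree. Let $R$ be its smallest cluster with $|R|\ge0.95s$, and let $A,B$ be the children of $R$, with $|A|\ge|B|$.

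The chain $P^*$ lists the subtrees hanging off the path from the root to $R$, then $B$, then $A$. The size bounds on $A$ follow from the choice of $R$. If two points lie in parts $i<j$, their LCA is the union of all parts from $i$ onward. In particular, it contains $R$.

*The cut.* Let $ac$ be a thin edge at $t$ that joins different parts. At least $0.01s$ points $b\in R$ lie outside $N_t(a)\cup N_t(c)$. For each of them, $ac$ is the only edge of $\{a,b,c\}$ and $b\in\mathrm{LCA}(a,c)$, so the triple is violated. Thus $m_t(a,c)\ge0.01s$, which gives $\mathrm{cut}(P^*)\le\beta_0(S)$.

*Clean pairs.* Fix $t$ and write $N=N_t$. Call a pair in $S$ *bad* if $M_t\ge0.01s$. Call a point *good* if it lies in fewer than $0.01s$ bad pairs. A pair is *clean* if it is not bad and both of its points are good.

If there are $\mu$ bad pairs, then at most $200\mu/s$ points are not good, so at most $201\mu$ pairs are not clean. It therefore suffices to show that no clean pair counts toward $\nu$ or $\mathrm{ord}(P^*)$ at $t$. Counting paths gives two facts about a pair $ab$ that is not bad:

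- (i) if $ab$ is an edge, then $|N(a)\triangle N(b)|<0.01s$;
- (ii) if $ab$ is a non-edge, then $|N(a)\cap N(b)|<0.01s$.

*Thick edges.* Let $ab$ be a clean thick edge. By (i), both $|N(a)|$ and $|N(b)|$ exceed $0.93s$. Since $a$ is good, (i) also shows that more than $0.92s$ points $v\in N(a)$ have $|N(v)|>0.92s$. As $0.92^2>0.8$, the threshold is dense. Hence $a,b\in L_t$, and the pair does not count toward $\nu$.

*Degrees of good points.* All remaining contributions require $L_t\ne\emptyset$, so assume that $t$ is dense. Let $a$ be good, with $|N(a)|=xs$. Fewer than $0.01s$ points of $N(a)$ form a bad pair with $a$. By (i), each of the others has fewer than $0.01s$ neighbors outside $N(a)$. So at most $0.02s^2$ edges leave $N(a)$, and
$$0.8\le x^2+(1-x)^2+0.04.$$
This gives $x(1-x)\le0.12$. Therefore $x>0.86$ if $a\in L_t$, and $x<0.14$ otherwise.

*Non-edges in the core.* Two good points of $L_t$ have more than $0.72s$ common neighbors. By (ii), they cannot form a clean non-edge.

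*The order.* Suppose good points $c\in L_t$ and $b\notin L_t$ count toward $\mathrm{ord}(P^*)$. Then $c\notin A$, and the part of $b$ is no earlier than the part of $c$. We have
$$|(A\cap N(c))\setminus N(b)|>(0.475-0.14-0.14)s>0.01s.$$
For each $a$ in this set, $ac$ is an edge, $ab$ is a non-edge, and $b\in\mathrm{LCA}(a,c)$. The triple $\{a,b,c\}$ is a path if $bc$ is an edge, and is violated otherwise. Hence the pair $bc$ is bad. ∎

**Lemma A.3.** *A randomized polynomial-time algorithm finds a chain $P$, whose last part has at most $0.97s$ points, with the following property. For every chain $P^*$ whose last part is nonempty and has fewer than $0.95s$ points,*
$$\mathbb E[\mathrm{ord}(P)+\mathrm{cut}(P)]\le10^4\big(\mathrm{ord}(P^*)+\mathrm{cut}(P^*)\big).$$

**Proof.** We run the procedure below for every integer $h$ with $0.05s<h<s$ and keep the best chain. It suffices to analyze the value of $h$ for which the last part of $P^*$ has size $s-h$.

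*The relaxation.* The variable is a doubly stochastic matrix $(p_{vj})$, with $v\in S$ and $1\le j\le s$. We view row $v$ as a density $p_v$ on $[0,s]$ that equals $p_{vj}$ on $(j-1,j]$. Let $J_v$ be independent random variables with these densities, and set
$$\Omega(p)=\sum_{c,b}(\sigma_c-\sigma_b)_+\Pr[J_c<J_b]=\int\sum_{c\in L_t,\ b\notin L_t}\Pr[J_c<J_b]\,dt.$$

This function is affine in $p$. To see this, fix $t$ and let $G(x)=\sum_{b\notin L_t}\Pr[J_b\le x]$. Double stochasticity gives $\sum_{c\in L_t}\Pr[J_c\le x]=x-G(x)$, so the integrand equals
$$\int_0^s(x-G(x))\,G'(x)\,dx=\sum_{b\notin L_t}\mathbb E[J_b]-\frac{|S\setminus L_t|^2}{2}.$$

Let $f_v$ be the density that agrees with $p_v$ on $[0,h]$ and is constant on $(h,s]$. Let $\delta_{ab}=\frac12\int|f_a-f_b|$. We minimize
$$\Omega(p)+\sum_{a<b}g_{ab}\delta_{ab},$$
which is a linear program.

Its value is at most $\mathrm{ord}(P^*)+\mathrm{cut}(P^*)$. Indeed, give the parts of $P^*$ consecutive intervals whose lengths are their sizes. Spread each point outside the last part uniformly over the interval of its part. Give the points of the last part one unit interval each, in increasing order of score. Then $\Omega(p)\le\mathrm{ord}(P^*)$. Also $\delta_{ab}\le1$ always, and $\delta_{ab}=0$ inside every part.

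*Rounding.* Let $F_v$ be the distribution function of $f_v$. Choose $\theta$ uniformly from $[0.01,0.02]$, and take
$$Z=\{v:F_v(h)\le\theta\}$$
as the last part. Since $0.98|Z|\le\sum_v(1-F_v(h))=s-h<0.95s$, we have $|Z|\le0.97s$.

For the other points we discard the tails of $f_v$ and apply the correlated sampling of Kleinberg and Tardos (2002). Let
$$I_v=\{x:0.01\le F_v(x)\le0.99\},\qquad D_v=\{(x,y):x\in I_v,\ 0\le y\le f_v(x)\}.$$
Each $D_v$ has area $0.98$. Draw one shared sequence of independent uniform samples from $[0,s]\times[0,1]$. Let $x_v$ be the first coordinate of the first sample in $D_v$. Group $S\setminus Z$ by the value of $x_v$, and list the groups in increasing order of this value.

*The cut.* We have $|F_a-F_b|\le\delta_{ab}$ everywhere. So $Z$ separates $a$ from $b$ with probability at most $100\delta_{ab}$.

On $I_a\setminus I_b$, the value of $F_a$ lies in $[0.01,0.01+\delta_{ab}]\cup[0.99-\delta_{ab},0.99]$. This set therefore has $f_a$-mass at most $2\delta_{ab}$, and the same holds with $a$ and $b$ exchanged. Together with $\int|f_a-f_b|=2\delta_{ab}$, this shows that $D_a\triangle D_b$ has area at most $6\delta_{ab}$.

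If $x_a\ne x_b$, then the first sample in $D_a\cup D_b$ fell in $D_a\triangle D_b$. This has probability at most $7\delta_{ab}$. Hence $\mathbb E[\mathrm{cut}(P)]\le107\sum g_{ab}\delta_{ab}$.

*The order.* Suppose distinct points $c,b$ contribute the term $(\sigma_c-\sigma_b)_+$ to $\mathrm{ord}(P)$. Then $c\notin Z$, and either $b\in Z$ or $x_c\le x_b$. At $x=\min(x_c,h)$ we therefore have $F_c(x)\ge0.01$ and $F_b(x)\le0.99$. The densities $f_v$ and $p_v$ agree on $[0,h]$, so
$$\Pr[J_c<J_b]\ge F_c(x)\,(1-F_b(x))\ge10^{-4}.$$
Thus $\mathrm{ord}(P)\le10^4\,\Omega(p)$ for every outcome. ∎

For the splitting step we use the following structure theorem.

**Theorem A.4** (Arora et al., 2009). *For every $c>0$ there is $c'>0$ with the following property. Suppose the squared distances between $N$ unit vectors satisfy the triangle inequality and have average at least $c$. Then there are two subsets, each with at least $c'N$ of the vectors, at squared distance at least $c'/\sqrt{\log N}$ from each other. They can be found in randomized polynomial time.*

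Oveis Gharan and Trevisan (2013) cluster a semidefinite solution before applying this theorem, and Rabani and Venkat (2017) also obtain bounds that depend on a rank parameter. Both guarantees assume a lower bound on a Laplacian eigenvalue. The next lemma needs no such assumption. Its choice of centers is the filtering technique of Lin and Vitter (1992).

**Lemma A.5.** *Let $g\ge0$ be edge weights on a set $K$ of $N$ points. Let $X$ be a symmetric matrix on $K$ of rank at most $q$, where $q\ge2$, and set*
$$\Xi=\sum_{a<b}\big|\,g_{ab}-|X_{ab}|\,\big|,\qquad\mathrm{vol}=\sum_{a<b}|X_{ab}|.$$
*Suppose some cut of $g$-weight at most $B$ has at least $0.04N$ points on each side. Given $g$ and the off-diagonal entries of $X$, we can find in expected polynomial time a cut with $\Omega(N)$ points on each side and $g$-weight*
$$O\Big(\min\big\{\sqrt{\log q}\cdot B,\ \sqrt{\mathrm{vol}\cdot B}\big\}+\Xi\Big).$$

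**Proof.** We work with $\tilde g_{ab}=\min(g_{ab},|X_{ab}|)$. This lowers the weight of any cut by at most $\Xi$.

Find unit vectors $y_a$ that minimize $Y=\sum_{a<b}\tilde g_{ab}\,\rho(a,b)$, where $\rho(a,b)=\|y_a-y_b\|^2/4\in[0,1]$. The constraints are that $\rho$ satisfies the triangle inequality and that $\sum_{a,b}\rho(a,b)\ge0.07N^2$. The assumed cut is feasible for this semidefinite program, so $Y\le B$. We round in two ways and return the cut of smaller $g$-weight.

*First rounding.* A random hyperplane (Goemans and Williamson, 1995) separates $a$ and $b$ with probability $\frac2\pi\arcsin\sqrt{\rho(a,b)}$. This lies between $\frac2\pi\rho(a,b)$ and $\sqrt{\rho(a,b)}$.

The expected fraction of the $N^2$ ordered pairs that are separated exceeds $0.04$, and this fraction is never above $1/2$. So with probability at least $0.04$ it is at least $0.02$, in which case each side has at least $0.01N$ points. By Cauchy–Schwarz, the expected $\tilde g$-weight is at most $\sqrt{\mathrm{vol}\cdot Y}$. By Markov's inequality, with probability at least $0.03$ the cut is balanced and has weight at most $100\sqrt{\mathrm{vol}\cdot Y}$. We repeat until this happens.

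*Second rounding: loose points.* Let $\deg(a)=\sum_{b\ne a}\tilde g_{ab}$ and
$$\lambda_a=\frac1{\deg(a)}\sum_{b\ne a}\tilde g_{ab}\,\rho(a,b),$$
with $\lambda_a=1$ if $\deg(a)=0$. Then $\sum_a\deg(a)\lambda_a=2Y$.

Call $a$ *loose* if $\lambda_a>0.001$ or $\sum_{b\ne a}|X_{ab}|>2\deg(a)$. In the second case $\deg(a)<\sum_{b\ne a}(|X_{ab}|-\tilde g_{ab})$. So the loose points have total degree at most $2000Y+2\Xi$. If there are at least $0.01N$ of them, we cut off $\lceil0.01N\rceil$ of them and stop. Otherwise, let $K'$ be the set of points that are not loose.

*Centers.* For $a\in K'$, let $\mathcal B_a=\{b\in K:\rho(a,b)\le2\lambda_a\}$. By Markov's inequality, at least half of the degree of $a$ goes into $\mathcal B_a$.

Scan $K'$ in increasing order of $\lambda_a$. If $\mathcal B_a$ meets the ball of an earlier center, let $z(a)$ be that center. Otherwise make $a$ a center and set $z(a)=a$. The balls of the centers are disjoint, and $\rho(a,z(a))\le4\lambda_a$.

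We claim that there are at most $10q$ centers. By Auerbach's lemma, the row space of $X$ has a basis $\xi_1,\xi_2,\dots$ with $\|\xi_i\|_1=1$, in which every vector $x$ has coefficients of absolute value at most $\|x\|_1$. Let $\ell_b=\sum_i|\xi_i(b)|$. Then $\sum_b\ell_b\le q$, and every row $X_a$ satisfies $|X_{ab}|\le\ell_b\|X_a\|_1$ for all $b$.

At most $2q$ centers have $\ell_a>1/2$. For any other center $a$, the diagonal entry accounts for at most half of $\|X_a\|_1$. Since $a$ is not loose, $\|X_a\|_1\le4\deg(a)$. Hence
$$0<\tfrac12\deg(a)\le\sum_{b\in\mathcal B_a\setminus\{a\}}|X_{ab}|\le4\deg(a)\sum_{b\in\mathcal B_a}\ell_b.$$
Each of these disjoint balls thus has $\ell$-mass at least $1/8$, so there are at most $8q$ of them. This proves the claim.

*Cutting the centers.* On $K'$, let $\rho'(a,b)=\rho(z(a),z(b))$. Then $|\rho'(a,b)-\rho(a,b)|\le4\lambda_a+4\lambda_b\le0.008$. Consequently
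$$\sum_{a<b\text{ in }K'}\tilde g_{ab}\,\rho'(a,b)\le9Y,\qquad\sum_{a,b\in K'}\rho'(a,b)\ge(0.07-0.02-0.008)N^2\ge0.04|K'|^2.$$

Let $M$ be $100$ times the number of centers, and let $\pi_z$ be the fraction of $K'$ assigned to the center $z$. Take $\lfloor M\pi_z\rfloor$ copies of $y_z$. Rounding down discards mass at most $0.01$ from $\pi$. So there are between $0.99M$ and $M\le1000q$ copies, and their average $\rho$-distance is at least $0.02$.

Theorem A.4 gives two sets of centers $U_1,U_2$, each with $\pi$-mass $\Omega(1)$, at $\rho$-distance at least $\zeta=\Omega(1/\sqrt{\log q})$. For every $\theta\in[0,\zeta)$, the set $\{a\in K':\rho(z(a),U_1)\le\theta\}$ and its complement in $K'$ both have $\Omega(N)$ points. For uniform $\theta$, the expected $\tilde g$-weight between them is at most $9Y/\zeta$. We take the best $\theta$ and add the loose points to either side, at an extra cost of at most $2000Y+2\Xi$. ∎

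### A.3 Proof of the main theorem

Let $\omega$ be a median of all the similarities in $V$, and let $\Lambda(S)=\sum_{a<b\text{ in }S}|w_{ab}-\omega|$. We first show that
$$n\,\Lambda(V)\le54\Delta.\tag{4}$$

A uniformly random triple has $\mathbb E[\mathrm{hi}-\mathrm{lo}]\le3\Delta/\binom n3$. Draw two independent uniform pairs. If they share exactly one point, they lie in a uniform triple. If they are disjoint, label them at random as $ab$ and $cd$. Then $|w_{ab}-w_{cd}|\le|w_{ab}-w_{bc}|+|w_{bc}-w_{cd}|$, and each term on the right is a difference within a uniform triple.

So the two similarities differ by at most $6\Delta/\binom n3$ in expectation. A median minimizes the mean absolute deviation, which gives $\Lambda(V)\le6\Delta\binom n2/\binom n3=18\Delta/(n-2)$. This proves (4).

**The split in one call.** Fix a call on $S$. Let $P$ be the chain found in step 3, and let $P^*$ and $A$ be as in Lemma A.2. Since $\beta_0(S)\le\beta(S)$, Lemmas A.2 and A.3 give
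$$\mathbb E[\mathrm{ord}(P)+\mathrm{cut}(P)]+\nu=O(\beta(S)).\tag{5}$$

Suppose that step 4 splits a part $K$. This part is not the last one, so splitting it does not increase $\mathrm{ord}$. With a suitable diagonal, $X_{ab}=w_{ab}-\tau$ has rank at most $r+1$. We now bound the other three parameters of Lemma A.5.

*The parameter $B$.* Both $K\cap A$ and $K\setminus A$ have more than $0.04s$ points. The $g$-weight between them is at most $\mathrm{cut}(P^*)$. So we may take $B=\beta_0(S)$.

*The parameter $\Xi$.* By (2), $\big|g_{ab}-|X_{ab}|\big|\le\nu_{ab}+|\sigma_a-\tau|+|\sigma_b-\tau|$. Since $\tau$ is a median and $K$ is not the last part,
$$\Xi\le\nu+|K|\sum_{a\in K}|\sigma_a-\tau|\le\nu+\sum_{a,b\in K}|\sigma_a-\sigma_b|\le\nu+2\,\mathrm{ord}(P).$$

*The parameter $\mathrm{vol}$.* Every $t<\tau$ has a nonempty core and is therefore dense. So at least $(0.8s^2-s)/2\ge0.1s^2$ pairs in $S$ have $w_{ab}\ge\tau$.

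The threshold $\tau$ itself is not dense. Otherwise more than $0.49s$ points would have $|N_\tau(v)|\le s/2$, giving $\sum_v|N_\tau(v)|<0.8s^2$. So at least $0.1s^2$ pairs in $S$ have $w_{ab}\le\tau$.

Whichever side of $\tau$ the value $\omega$ lies on, it follows that $\Lambda(S)\ge0.1s^2|\tau-\omega|$. Hence
$$\mathrm{vol}\le\Lambda(S)+\tfrac12s^2|\tau-\omega|\le6\Lambda(S).$$

**The cost of one call.** We combine these bounds with (5) and Lemmas A.1 and A.5. Conditioned on a call being made on $S$, the triples that it resolves contribute in expectation at most
$$O(s)\cdot\Big(\beta(S)+\min\Big\{\sqrt{\log r}\cdot\beta_0(S),\ \sqrt{\Lambda(S)\,\beta_0(S)}\Big\}\Big)\tag{6}$$
to the gap. The bound also holds when no part is split.

**Summing over calls.** Every triple is resolved by exactly one call. As in Charikar and Chatziafratis (2017), we use the geometric decrease of cluster sizes.

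Fix any outcome of the algorithm, a pair $\{a,b\}$ and a threshold $t$. The sets $S$ that contain the pair are nested, and each is at most $1-\gamma$ times as large as the previous one. The pair counts toward $\beta(S)$ only if $|S|\le100M_t(a,b)$. The sizes of such sets sum to at most $100M_t(a,b)/\gamma$. The same argument applies to $\beta_0$ and $m_t$. The sizes of all the sets that contain the pair sum to at most $n/\gamma$.

By (3) and (4), every outcome therefore satisfies
$$\sum_S|S|\,\beta(S)\le\frac{300}\gamma(\mathrm{gap}^*+H),\qquad\sum_S|S|\,\beta_0(S)\le\frac{300}\gamma\,\mathrm{gap}^*,\qquad\sum_S|S|\,\Lambda(S)\le\frac{54}\gamma\,\Delta.$$
Summing (6), with Cauchy–Schwarz for the square-root term, gives
$$\mathbb E[\mathrm{gap}(\mathcal T)]=O\Big(\mathrm{gap}^*+H+\min\Big\{\sqrt{\log r}\cdot\mathrm{gap}^*,\ \sqrt{\Delta\cdot\mathrm{gap}^*}\Big\}\Big).$$
Since $r\ge2$ and $\mathrm{gap}^*\le\Delta$, the first term is absorbed by the minimum. This proves Theorem 3.1. ∎
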